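# Independent Subnet Training on Many Sites: Four Points That No Unnormalized ReLU Network Fits in Every Subnet

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subnet training (IST) splits each hidden layer of a network among $n$ sites and trains the resulting subnets separately. Its original convergence guarantee ends in an error region. We ask whether width and depth can remove the subnets' training error altogether: is there one set of real weights at which every subnet, of every equal-size partition, classifies the data correctly?

For ReLU networks without normalization the answer is no, at any width and depth. Four points on a line are an obstruction once $n$ exceeds a large absolute constant. Data in general position in $\mathbb R^d$ can be fit for every $n$ exactly when it is linearly separable or one class has at most $d$ points. With per-neuron normalization the same four points can be fit, but for large $n$ the least depth lies between $2^{\Omega(n)}$ and $2^{O(n^2\log^2 n)}$. Unnormalized leaky ReLU networks of slope $\alpha$ can fit some nonseparable dataset exactly when $\alpha<1/n$. Unnormalized sigmoid networks fit every finite dataset with three hidden layers.

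## 1 Introduction

When memory and bandwidth are scarce, a site may be able to hold only part of a model. Yuan et al. [1] proposed IST for this setting. Hidden neurons are dealt out at random, each site trains the narrow network that it receives, and the neurons are then dealt out again. They prove convergence to an error region for a model of this process, and they regard a normalization step as indispensable in practice.

For ordinary stochastic gradient descent, the usual way to eliminate an error region is *interpolation*. A large enough model has zero loss on every example, so the sampling noise vanishes at the solution [4]. IST samples subnets as well as examples. Interpolation for IST therefore requires weights at which every subnet fits the data. Dropout approximation theorems [5, 6] make the fraction of failing subnets arbitrarily small, which suggests that such weights might exist.

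**Contributions.** Our results concern equal-size partitions, finite binary classification datasets, and unrestricted real weights.

- For all sufficiently large $n$, no unnormalized ReLU network fits the points $0,1,2,3$ with labels $+,-,-,+$ in every subnet. We also characterize the datasets in general position that can be fit for every $n$ (Theorem 1).
- Normalization removes the obstruction for these four points. The required depth is exponential in $n$, up to a polynomial in the exponent, however wide the network is (Theorem 2).
- For unnormalized leaky ReLU networks, $n\alpha\ge1$ is the exact condition under which only linearly separable data can be fit (Theorem 3).
- Unnormalized sigmoid networks have no such obstruction, for any $n$ (Theorem 4).

## 2 Fitting via Independent Subnets

### 2.1 Methodology

**Notation.** A dataset is a finite set of distinct points in $\mathbb R^d$ with labels $y\in\{\pm1\}$. We write $X_4$ for the points $0,1,2,3$ with labels $+,-,-,+$. There are $n\ge2$ sites. A network has $L\ge1$ hidden layers, of widths $N_l=nk_l$, and one affine output. The ReLU is $t_+=\max(t,0)$.

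**Constructing subnets.** A subnet $S=(S_1,\dots,S_L)$ keeps exactly $k_l$ neurons of layer $l$, together with all inputs and the output. With activation $\phi$ and coordinatewise product $\odot$, it computes
$$h_0=x,\qquad h_l=\mathbf 1_{S_l}\odot\phi(W_lh_{l-1}+b_l),\qquad f_S(x)=W_{L+1}h_L+b_{L+1}.$$
Fixed rescaling factors are absorbed into the weights. We call such a network *plain*.

**Fitting.** A network *fits a dataset at $n$ sites* if $yf_S(x)>0$ for every example and every subnet. Scaling the output then makes all margins exceed one. With the hinge loss, IST does not move from such a point, for any equal-size partition, step size or number of local steps.

### 2.2 Additional Considerations

**Normalization.** In a *normalized* network, each hidden pre-activation is standardized by its mean and standard deviation over the dataset, computed within the current subnet. Constants are mapped to zero. A fixed per-neuron scale and shift follow, as in batch normalization [9], and then the activation. This is a full-batch version of the correction in [1].

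**Scope.** Independent assignment of neurons, as in [1], produces every equal-size partition with positive probability, so our impossibility results also apply to it. The results concern the subnets' training loss. They do not bound the error of the reassembled network, and the constructions make no claim about what gradient descent finds.

### 2.3 Analysis

The table summarizes the results. Formal statements are in Appendix A, and proofs are in Appendices B and C.

| Network | What every subnet can fit simultaneously |
|---|---|
| Plain, slopes in $[\alpha,1]$, $n\alpha\ge1$ | Only linearly separable data |
| Plain ReLU, large $n$ | Not $X_4$, at any depth |
| Normalized ReLU, large $n$ | $X_4$, at least possible depth $\exp(n^{\Theta(1)})$ |
| Plain sigmoid, any $n$ | Every dataset, at depth three |

**Why depth is the difficulty.** One can keep neurons that respond to the data in nearly the same way, so that each layer makes little progress toward separating the classes. This gives the depth lower bound of Theorem 2. It cannot exclude all depths, because small gains accumulate. Our normalized construction works by accumulating them.

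For plain networks we therefore need an invariant that is preserved with no loss. We send different examples through different subnets, and use the discrepancy between two masks to cancel the gain of each layer. This requires the biases and scales to be the same in all subnets, which is what normalization changes.

## 3 Related work

Liao and Kyrillidis [2] prove convergence to a neighborhood for wide, shallow, randomly masked ReLU networks. Shulgin and Richtárik [3] identify an irreducible neighborhood for IST-type updates on quadratics. Our obstructions hold for classification, at all weights, and hence for every update rule.

Foong et al. [5] and Manita et al. [6] prove universal approximation by random dropout networks, and Yao [7] gives rates and confidence bounds. These results allow some masks to fail. Theorem 1 shows that for ReLU at a small fixed keep rate, failures cannot be eliminated even among perfectly balanced masks. Dropout stability [8] asks for only one good subnet. El Mhamdi and Guerraoui [10] give sufficient conditions for tolerating failed neurons. Mirman et al. [11] prove an architecture-independent impossibility on a small dataset for a different requirement, interval certification.

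Property 1 adapts the familiar counting of linear pieces [12]. The norm in Lemma 1 borrows the standard device of weighting monomials geometrically so that multiplication is bounded.

## 4 Conclusion

Over-parameterization cannot make the IST training error of plain ReLU networks vanish in general. Normalization makes it vanish on $X_4$, and the sigmoid does so on every dataset. Our constants are large. We leave open whether plain ReLU networks have a depth-independent obstruction at $n=2$, and what the exact exponent in Theorem 2 is.

## A Guarantees and Limits for IST

A dataset is *overlapping* if its two classes have subsets $Y_+,Y_-$ with the same affine hull, of dimension at least one, whose convex hulls contain a common ball of that affine hull. The dataset $X_4$ is overlapping. *General position* means that any $d+1$ or fewer points are affinely independent.

**Theorem 1.**

*(a) For every overlapping dataset there is an integer $n_0$ such that, for $n\ge n_0$, no plain ReLU network fits it at $n$ sites.*

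*(b) A dataset in general position in $\mathbb R^d$ can be fit by a plain ReLU network for every $n$ if and only if it is linearly separable or one class has at most $d$ points. At most two hidden layers are then needed.*

**Corollary 1.** *In the setting of Theorem 1(a), for any weights and any $n\ge n_0$, a uniformly random subnet misclassifies some example with probability at least $(\mathrm e\,n_0)^{-\sum_lk_l}$.*

This floor is exponentially small, and necessarily so. For $X_4$, take equally many copies of $(x-\frac32)_+$ and $(\frac32-x)_+$, with output weights $2/k$ and bias $-1$. A subnet is correct if it holds more than $k/3$ copies of each. By Hoeffding's inequality, this fails with probability at most $2\mathrm e^{-k/18}$.

**Theorem 2.** *Let $L^\star(n)$ be the least depth of a normalized ReLU network that fits $X_4$ at $n$ sites. Then $L^\star(n)\le2^{O(n^2\log^2n)}$ for all $n\ge2$. There is an absolute $\kappa>0$ such that $L^\star(n)>2^{\kappa n}$ for all sufficiently large $n$.*

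**Theorem 3.** *Suppose $\alpha(s-t)\le\phi(s)-\phi(t)\le s-t$ for all $s>t$. If $n\alpha\ge1$, every dataset that a plain network fits at $n$ sites is linearly separable. If $0\le\alpha<1/n$, a plain network with one hidden layer and $\phi(t)=\max(t,\alpha t)$ fits some nonseparable dataset at $n$ sites.*

**Theorem 4.** *For every dataset and every $n\ge2$, a plain network with three hidden layers and $\phi(t)=1/(1+\mathrm e^{-t})$ fits the dataset at $n$ sites.*

At a fixed depth, there is also a simple obstruction for small $n$.

**Property 1.** *For $n\ge2$, no plain or normalized ReLU network of depth $L$ fits the points $0,1,\dots,2^{L+1}$ with alternating labels.*

*Proof.* Suppose a layer's pre-activations are affine on an interval. Each activation has a kink inside at most one half of the interval. On one of the halves, therefore, at least $N_l/2\ge k_l$ activations are affine. Keep $k_l$ of them and repeat. The output is then affine on three consecutive points, so it misclassifies one. ∎

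## B Proof of the Lower Bounds

### B.1 Bounded slopes

*Proof of Theorem 3, first part.* Let $\theta_l^\top=W_{L+1}\cdots W_{l+1}$. Suppose a positive example $x$ and a negative example $x'$ have $\langle\theta_0,x-x'\rangle\le0$. We choose masks from the bottom up, maintaining $\langle\theta_l,u-u'\rangle\le0$ for their pre-activations $u,u'$ at layer $l$.

Put $c_j=\theta_{l,j}(u_j-u'_j)$. The activation multiplies $c_j$ by some $\rho_j\in[\alpha,1]$. The numbers $p_j=k_l\rho_j^{-1}/\sum_i\rho_i^{-1}$ sum to $k_l$ and are at most $1/(n\alpha)\le1$. Hence $p$ is a convex combination of indicators of $k_l$-sets. Since $\sum_jp_j\rho_jc_j\le0$, one of these sets has $\sum_{j\in S_l}\rho_jc_j\le0$. This is the invariant at layer $l+1$.

At the output we get $f_S(x)\le f_S(x')$. So if the network fits the data, then $\theta_0$ separates it. ∎

### B.2 A pair of masks

Products of vectors are coordinatewise, and $x(S)=\sum_{j\in S}x_j$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

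**Lemma 1.** *There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $|P|=2k$ and $e^1,\dots,e^8\in[0,1]^P$. There is a random pair $(S,S')$ of $k$-subsets of $P$ such that, for every $v\in\mathbb R^P$, the following holds with probability at least $c$. For one of $u=\pm v$, with $\Delta=u(S')-u(S)$, and for each $e\in\{e^1,\dots,e^8\}$,*
$$0\le\Delta\le u(S),\tag{1}$$
$$(ue)(S)\ge-C\Delta,\qquad(ue)(S')\ge-C\Delta,\tag{2}$$
$$(ue)(S')\le2(ue)(S)+C\Delta.\tag{3}$$

*Proof.* If $S'=S$ and $v$ has one weak sign on $S$, then (1)–(3) hold. Every $v$ has such a set $S$, so a uniform $S=S'$ works for $k$ below any fixed constant $k_0$. Assume $k\ge k_0$, where $k_0$ is chosen last.

**The distribution.** For a word $\omega=(i_1,\dots,i_s)$ over $\{1,\dots,8\}$, put $e^\omega=e^{i_1}\cdots e^{i_s}$. The empty word gives $\mathbf 1$. With independent $\zeta_\omega$ uniform on $[-1,1]$, define
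$$g=\sum_{|\omega|\ge1}16^{-|\omega|}\zeta_\omega e^\omega,\qquad p_j=\frac12+\frac{g_j-\bar g}{20},$$
where $\bar g$ is the average entry of $g$. Then $|g_j|\le1$, $p_j\in[0.4,0.6]$ and $\sum_jp_j=k$.

Given $g$, include each $j$ in a set $B$ independently with probability $p_j$. Add or remove $t=\big||B|-k\big|$ uniformly chosen elements to obtain a $k$-set $S$. With probability $1/2$ let $S'=S$, and otherwise let $S'$ be an independent copy.

Define
$$\|x\|_*^2=\|x\|_2^2+\sum_{|\omega|\ge0}16^{-2|\omega|}\langle x,e^\omega\rangle^2 .$$
Appending a letter to each word shows that $\|xe^i\|_*\le16\|x\|_*$. Also $\mathbb E\,x(B)^2\lesssim\|x\|_*^2$ and $\mathbb E\,t^2\le k$.

Given $B$, the changed elements form a uniform sample from a set of at least $k$ elements. So $x(S)-x(B)$ has conditional mean at most $(t/k)(|x(B)|+|x(P)|)$ in absolute value, and conditional variance at most $(t/k)\|x\|_2^2$. Therefore
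$$\mathbb E|x(S)-x(B)|\lesssim k^{-1/4}\|x\|_*,\qquad\mathbb P(j\in S\triangle B)\le k^{-1/2}.\tag{4}$$

**Decomposing $v$.** Let $K$ be a large constant, fixed below. Choose $m\in\mathbb R$ and a $K$-set $J$ that minimize $\sum_{j\notin J}(v_j-m)^2$. Write $v=m\mathbf 1+\beta+r$, with $\beta$ supported on $J$ and $r$ supported off $J$. Minimality gives
$$r(P)=0,\qquad\|r\|_\infty\le\|\beta\|_1/K.$$

If $\|r\|_\infty\le|m|$, then $v$ has one weak sign off $J$. By (4), the event that $S'=S$ and $S\cap J=\emptyset$ has constant probability, and we are done. We may thus assume $\sigma:=\|r\|_*>|m|$ and use independent masks.

The variable
$$Y=r(B)=\tfrac1{20}\langle g,r\rangle+\sum_j(\mathbf 1_{j\in B}-p_j)r_j$$
has mean zero, $\mathbb EY^2\asymp\sigma^2$ and $\mathbb EY^4\lesssim\sigma^4$. Its positive and negative parts therefore both have mean $\gtrsim\sigma$. By the Paley–Zygmund and Chebyshev inequalities, there are constants $c_0<1<C_0$, independent of $K$, with
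$$\mathbb P(c_0\sigma\le Y\le C_0\sigma)\ge c_0,\qquad\mathbb P(-C_0\sigma\le Y\le0)\ge c_0 .$$
Let $Y'$ be the copy of $Y$ that belongs to $S'$. In each case below we choose the sign of $v$, a set $I\subseteq J$ on which $\beta\ge0$, and an event for $(Y,Y')$ of constant probability.

*Case 1: $k|m|\ge4C_0\sigma$ or $\|\beta\|_1\ge16C_0\sigma$.* If the first inequality holds, make $m>0$ and take $I=\emptyset$. Otherwise, choose the sign so that $I=\{j:\beta_j>0\}$ has $\beta(I)\ge8C_0\sigma$. Either way,
$$km+\beta(I)\ge4C_0\sigma,\qquad km\ge-4C_0\sigma .$$
Use the event that $Y\in[-C_0\sigma,0]$ and $Y'\in[c_0\sigma,C_0\sigma]$.

*Case 2: neither inequality holds.* Make $m\ge0$ and take $I=\emptyset$. Now $\|r\|_\infty\le16C_0\sigma/K$. For $0<\gamma\le1/2$ we claim
$$\sup_x\mathbb P(|Y-x|\le\gamma\sigma)\lesssim\gamma^{1/4}+\frac1{K\sqrt\gamma}.\tag{5}$$

If $\|r\|_2\ge\sqrt\gamma\,\sigma$, the Berry–Esseen theorem, applied given $g$, bounds this probability by $O\big((\gamma\sigma+\|r\|_\infty)/\|r\|_2\big)$. Otherwise $\langle g,r\rangle$ has variance $\gtrsim\sigma^2$. It is log-concave, so its density is $O(1/\sigma)$. The other term of $Y$ exceeds $\gamma^{1/4}\sigma$ in absolute value with probability at most $\sqrt\gamma$. This proves (5).

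Split $[c_0\sigma,C_0\sigma]$ into a constant number of intervals of length at most $c_0\sigma/4$. Then $Y$ and $Y'$ fall in the same interval with constant probability. Choose $\gamma\le c_0$ small, and then $K$ large. By (5) and symmetry, the event
$$Y\ge c_0\sigma,\qquad\gamma\sigma\le Y'-Y\le c_0\sigma/4$$
has constant probability. Use this event.

**Finishing both cases.** Given $g$ and $B\setminus J$, the probability that $B\cap J=I$ is at least $0.4^K$. We may therefore also require this in both copies, and retain a constant probability.

Now take a constant $C_1$, and $k_0$, sufficiently large. By (4) and the Markov and Chebyshev inequalities, the following hold for each $e$, and likewise for $S'$, outside an event of less than half that probability:
$$S\cap J=B\cap J,\qquad|r(S)-Y|\le\gamma\sigma/10,\qquad|(re)(S)|\le C_1\sigma,$$
$$0.35\|e\|_1-C_1\le e(S)\le0.7\|e\|_1+C_1 .$$
For the last line, note that given $g$, the sum $e(B)$ has mean in $[0.4,0.6]\cdot\|e\|_1$ and variance at most $\|e\|_1$. Also $\mathbb E|e(S)-e(B)|\le k^{-1/2}\|e\|_1$.

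Since $v(S)=km+\beta(I)+r(S)$, both cases give (1) and $\Delta\ge\gamma\sigma/2$. Next,
$$(ve)(S)=m\,e(S)+(\beta e)(I)+(re)(S)\ge-(4C_0+C_1)\sigma,$$
and likewise for $S'$. This gives (2). Finally,
$$(ve)(S')-2(ve)(S)\le m\big(e(S')-2e(S)\big)+3C_1\sigma .$$
The first term on the right is at most $3C_1m\le3C_1\sigma$ if $m\ge0$. It is at most $2k|m|\le8C_0\sigma$ if $m<0$. This gives (3). ∎

### B.3 Plain ReLU networks

Fix $T\ge1$. Call $h\in\mathbb R^4$ *paired* if $h$ or $-h$ satisfies
$$\max(|h_1-h_2|,|h_3-h_4|)\le T\big(\min(h_3,h_4)-\max(h_1,h_2)\big).$$
We call the bracket on the right the *inner gap*. Scaling and adding constants preserve this property.

*Proof of Theorem 1(a).* Suppose a network fits the data. A *run* at layer $l$ is an example together with masks for all lower layers. Different runs may use different masks. Let $Y=Y_+\cup Y_-$, let $\rho$ be the radius of the common ball, and put
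$$T=\frac{\operatorname{diam}Y}{2\rho},\qquad c'=\min(c/2,|Y|^{-4}),\qquad\delta=\frac1{10C}.$$
Assume $n\ge(2+16\lceil T/\delta\rceil^4)/c'$. We prove the following by induction.

> At each layer there are four runs, with opposite labels in runs 1, 2 and in runs 3, 4, on which at least a fraction $c'$ of the neurons have paired pre-activations.

At the output neuron this is a contradiction. One pair lies weakly above the other, so a negative example scores at least as high as a positive one.

**First layer.** For each neuron, take its minimizers on $Y_+$ and $Y_-$, followed by its maximizers on them. If its gradient along the affine hull has norm $s$, the inner gap is at least $2\rho s$. Both other gaps are at most $s\operatorname{diam}Y$, so the values are paired. One quadruple serves a fraction $|Y|^{-4}$ of the neurons.

**The activation.** Write $k=k_l$. Fewer than $k$ neurons have equal activations on runs 1 and 2. Otherwise we could keep $k$ of them in both runs, use common masks above, and obtain equal outputs for opposite labels. The same holds for runs 3 and 4. Discard all these neurons.

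For each remaining paired neuron, the ReLU can alter only the lowest of the four values, which shrinks an outer gap. Its activations are therefore paired, distinct and nonnegative, and they lie in one of eight possible orders. Keep the most frequent order, and rename the runs so that it is increasing. The activations of neuron $j$ are then
$$h_{j,3}\cdot(1-d_j-a_j,\ 1-d_j,\ 1,\ 1+b_j),\qquad0\le a_j,b_j\le Td_j\le T.$$

By the bound on $n$, there is a set $P$ of $2k$ such neurons on which each of the four nonnegative vectors $q\in\{a,\,b,\,Td-a,\,Td-b\}$ varies by at most $\delta$. Write each as $q=(\min q)\mathbf 1+\delta e$ with $e\in[0,1]^P$. Draw $(S,S')$ from Lemma 1, listing each $e$ twice.

**The next layer.** Extend runs 1, 2 and 4 by the mask $S$, and run 3 by $S'$. Also let $4'$ be run 4 extended by $S'$.

Fix a neuron $i$ of the next layer and put $v_j=(W_{l+1})_{ij}h_{j,3}$. On the event of Lemma 1, set $\eta=\Delta/10$ and
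$$a^*=(ua)(S),\qquad b^*=(ub)(S),\qquad d^*=(ud)(S),\qquad b'=(ub)(S').$$
Since $0\le u(S)\le u(S')\le2u(S)$, inequalities (2) and (3) give
$$-\eta\le a^*,b^*\le Td^*+\eta,\qquad-\eta\le b'\le2b^*+\eta .$$
In particular, $Td^*\ge-2\eta$ and $|a^*|\le Td^*+3\eta$.

The bias of neuron $i$ is the same in all five runs. Up to a sign and a common shift, its pre-activations on runs $1,2,3,4,4'$ are
$$-a^*,\qquad0,\qquad d^*+10\eta,\qquad d^*+b^*,\qquad d^*+10\eta+b'.$$

- If $b^*\ge5\eta$, use runs $1,2,3,4$. The inner gap is at least $d^*+4\eta$. The upper gap is $|b^*-10\eta|\le b^*\le Td^*+\eta$.
- If $b^*<5\eta$, use runs $1,2,3,4'$. The inner gap is at least $d^*+8\eta$. The upper gap is $|b'|\le Td^*+7\eta$.

Because $T\ge1$, the chosen values are paired in both cases. This happens with probability at least $c$ for each $i$. By averaging, one outcome $(S,S')$ and one of the two quadruples serve a fraction $c/2$ of the next layer. ∎

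*Proof of Theorem 1(b), necessity.* Suppose both classes have more than $d$ points, so that their convex hulls are full-dimensional. If the interiors meet, part (a) applies. Otherwise a hyperplane weakly separates the classes. It contains at most $d$ data points, and these are affinely independent. Adding a small affine function that matches their labels gives strict separation. ∎

*Proof of Corollary 1.* Draw a uniform subnet in two stages: first $n_0k_l$ neurons of each layer, and then $k_l$ of those. Theorem 1(a) applies to the network left by the first stage. So at least one of the $\prod_l\binom{n_0k_l}{k_l}\le(\mathrm e\,n_0)^{\sum_lk_l}$ outcomes of the second stage fails. ∎

### B.4 Normalized ReLU networks

*Proof of Theorem 2, lower bound.* Here all four examples use the same masks. For a vector $h$ of values on $X_4$, define
$$\operatorname{osc}h=\max h-\min h,\qquad\operatorname{ov}h=\min(\max\nolimits_+h,\max\nolimits_-h)-\max(\min\nolimits_+h,\min\nolimits_-h),$$
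where the subscripts restrict to a class. Both functions are 2-Lipschitz in $\|\cdot\|_\infty$, the norm used throughout this proof.

An *image* of $h$ is a vector $\lambda h+b\mathbf 1$ with $\lambda,b\in\mathbb R$. Normalization maps a vector to one of its images. If $\operatorname{ov}h>0$, then no image of $h$ classifies $X_4$.

Put $C'=2C+1$, $\epsilon=1/(100C')$ and $\eta=2^{-\kappa n}$. Suppose a network with $L\le1/\eta$ fits $X_4$. Start from $c_0=(0,1,2,3)$ and $\delta_0=0$. At each layer $l$ we find $2k_l$ neurons whose activations are images of vectors within $\delta_l$ of a center $c_l$. We maintain
$$\sum_{i\le l}\delta_i\le\frac1{20C'},\qquad\operatorname{ov}c_l\ge0.9,\qquad\operatorname{osc}c_l\le3.1.\tag{6}$$

**Linear step.** Write these activations as $\lambda_j(c_l+\delta_l\varepsilon_j)+b_j\mathbf 1$ with $\varepsilon_j\in[-1,1]^4$. Apply Lemma 1 to the eight vectors $\big((1\pm\varepsilon_{j,a})/2\big)_j$, with $v_j=(W_{l+1})_{ij}\lambda_j$. By (1) and (2),
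$$\Big|\sum_{j\in S}u_j\varepsilon_{j,a}\Big|\le C'u(S)\qquad(a=1,\dots,4).$$
So for some mask, a fraction $c$ of the next pre-activations are images of vectors $h$ within $C'\delta_l$ of $c_l$. For $l=0$ this holds for every neuron. These vectors have $\operatorname{ov}h\ge0.8$, which is a contradiction at the output.

**Activation step.** As before, discard the fewer than $4k_{l+1}$ neurons whose activations agree on some pair of opposite labels. Each remaining activation is an image of $\tilde h=\max(h,\theta)$ or $\tilde h=\min(h,\theta)$, where the clipped points all have the same label. Hence
$$\operatorname{ov}\tilde h=\operatorname{ov}h,\qquad\mu:=\|\tilde h-h\|=\operatorname{osc}h-\operatorname{osc}\tilde h .$$

Group the neurons by the dyadic interval $(s/2,s]$ that contains $\mu+\delta_l+\eta$. There are at most $\kappa n+4$ groups. Within a group, $\|\tilde h-c_l\|\le C's$, so a constant number of cubes of side $\epsilon s/2$ cover all the $\tilde h$. For small $\kappa$ and large $n$, one cube holds $2k_{l+1}$ of the at least $(cn-4)k_{l+1}$ neurons.

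Let $c_{l+1}$ be one of its vectors, let $\mu_{l+1}$ be the corresponding $\mu$, and set $\delta_{l+1}=\epsilon s/2$. Then
$$\delta_{l+1}\le\epsilon(\mu_{l+1}+\delta_l+\eta),$$
$$\operatorname{osc}c_{l+1}\le\operatorname{osc}c_l+2C'\delta_l-\mu_{l+1},\qquad\operatorname{ov}c_{l+1}\ge\operatorname{ov}c_l-2C'\delta_l .$$
Let $\Sigma=\sum_{i\le l+1}\delta_i$. The second inequality gives $\sum_{i\le l+1}\mu_i\le3+2C'\Sigma$. The first then gives $\Sigma\le\epsilon(4+3C'\Sigma)$. Hence $\Sigma\le1/(20C')$, and (6) is maintained. ∎

## C Proof of the Constructions

### C.1 Sharpness for leaky ReLU

*Proof of Theorem 3, second part.* Work in $\mathbb R^N$ with $N=nk$. Label the origin negative. Label positive the $N$ points that have one coordinate equal to $1-N$ and all others equal to $1$. Their average is the origin, so the data is not separable.

Let neuron $j$ compute $\phi(x_j)$. The sum of the kept neurons is zero at the origin, and at least $k-1-\alpha(nk-1)$ at each positive point. This is positive for large $k$, so a small negative output bias completes the network. ∎

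### C.2 Ordered colorings

A coloring of $[N]$ with colors $1,\dots,M$ is *ordered for $S$* if every color appears in $S$, and the first appearances occur in the order $1,\dots,M$.

**Lemma 2.** *For $n,M\ge2$ there are $N=nk$ and a list of colorings of $[N]$, of length divisible by $n$, with the following property. For every $k$-set $S$, any selection of a fraction $1/n$ of the list has more than two thirds of its members ordered for $S$. For $M=2$ one can take $N=O(n^2\log n)$.*

*Proof.* Let $Q=12nM$. Color elements independently, using color $a$ with probability proportional to $Q^{-a}$. Color $a+1$ appears before color $a$ with probability at most $1/Q$. For $k=\lceil2Q^{M-1}\ln Q\rceil$, each color is missing from $S$ with probability at most $1/Q$. The failure probability is thus below $1/(3n)$. List all colorings with multiplicities proportional to their probabilities, which are rational. ∎

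A *coloring layer* has one neuron for each entry of this list.

*Proof of Theorem 4.* We may assume there are $M\ge2$ examples. We use $\mathrm e^t/2\le\phi(t)\le\mathrm e^t$ for $t\le0$.

Choose an affine function with distinct negative values on the data, and give every first-layer neuron the same large multiple of it. After ordering the examples and scaling, the sum of the kept neurons takes values $\xi_1,\dots,\xi_M$ with $\xi_a\ge8N\xi_{a+1}$ and $\xi_M\ge2\ln(4N)$.

Second-layer neuron $j\in[N]$ computes $\phi(-j\xi)$. The third layer is a coloring layer. It gives each element of color $a$ the weight $y_a\mathrm e^{H_a}$, where $H_a=2N(\xi_1+\dots+\xi_a)$.

Consider example $a$ and a coloring that is ordered for $S_2$, with first appearances $j_1<\dots<j_M$. Put $E=\exp(H_a-j_a\xi_a)\ge16$. Color $a$ contributes at least $E/2$, with sign $y_a$. For $b<a$ we have $H_b\le H_a-2N\xi_a$. For $b>a$ we have $H_b\le H_a+\xi_a/2$ and $j_b\ge j_a+1$. So each element of another color contributes at most $E\mathrm e^{-\xi_a/2}\le E/(4N)$ in absolute value.

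The pre-activation therefore has sign $y_a$ and magnitude at least 4. Since $\frac23\phi(4)>\frac12$, the average of the kept third-layer neurons, minus $\frac12$, has sign $y_a$. ∎

### C.3 ReLU constructions

Take $M=2$ in Lemma 2. Set $\Lambda=400N^2$ and $t_j=\Lambda^{j-N-1}$. A coloring gives $w_j=1$ to color 1 and $w_j=-4N$ to color 2. For a $k$-set $S$ with least element $s$, put
$$A=\sum_{j\in S}w_j/t_j,\qquad Z=\sum_{j\in S}w_j .$$
Summing a geometric series gives
$$At_s/w_s\in[0.98,1.02],\qquad|Z|\le0.0103|A|,\qquad Z\le N.\tag{7}$$
An ordered coloring also has $w_s=1$ and $Z\le-3N$.

*Proof of Theorem 1(b), sufficiency.* Separable data is fit by one layer of identical neurons. Suppose instead that a class has at most $d$ points. By general position, some affine function $u$ vanishes on that class and has $|u|\ge1$ on the other.

Let the first layer be $h_j=(u+t_j)_+$. Follow it with a coloring layer that computes $\big(3N+\sum_{j\in S}w_jh_j/t_j\big)_+$. An ordered neuron outputs $0$ where $u=0$, and at least $3N$ where $|u|\ge1$. Every neuron outputs at most $4N$ where $u=0$. The average of the kept neurons is thus at most $4N/3$ on one class and at least $2N$ on the other. ∎

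For the rest, vectors list values on $X_4$, and $\operatorname{sd}$ denotes their standard deviation. We write $h\sim h'$ if $h=\lambda h'+b\mathbf 1$ with $\lambda>0$.

**Lemma 3.** *Suppose a layer has activations $\lambda_j(U+t_jV)$, $j\in[N]$, up to additive constants. The numbers $\lambda_j>0$ are fixed. The vectors $U,V$ may depend on lower masks, with $\operatorname{sd}V\le\operatorname{sd}U\ne0$. Then a fixed normalized layer can follow it whose kept outputs always have sum $\sim U-\gamma V$, for some $\gamma\in[t_1,0.04]$.*

*Proof.* Use a coloring layer with weights $w_j/(\lambda_jt_j)$, scale 1 and shift 2. Standardized values on four points are at most $\sqrt3$ in magnitude, so the ReLU does nothing. Up to a constant and the common factor $1/\operatorname{sd}U$, a neuron outputs $(AU+ZV)/(\tau|A|)$, where $\tau\in[0.989,1.011]$ by (7).

The coefficient of $U$ has magnitude at most $1.02$, and is at least $0.98$ for ordered neurons. Its average over the kept neurons therefore lies in $[0.31,1.02]$. The coefficient of $V$ lies in $[-0.011,\,1.1Nt_s]$, and is at most $-2.9Nt_s$ for ordered neurons. Its average lies in $[-0.011,-1.5t_1]$. Divide the two averages. ∎

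*Proof of Theorem 2, upper bound.* Let $E=(1,0,0,0)$ and $x_G=(-G,0,1,2)$. The input is $\sim x_1$. The standardization $z(G)$ of $x_G$ satisfies
$$s(G):=\operatorname{sd}x_G=\tfrac14\sqrt{3(G+1)^2+8},\qquad z_1(G)=-\frac{3(G+1)}{4s(G)},\qquad z_2(G)=\frac{G-3}{4s(G)}.$$
For $G\ge1$, the functions $s$ and $z_2$ increase, and $z_1$ decreases. Also $1\le s(G)\le2G$ and $z_2(1)-z_1(1)>0.89$.

Except in the layers supplied by Lemma 3, all neurons of a layer receive the same input. It is the data in the first layer, and afterwards the sum of the preceding kept outputs or its negative.

**Moving the first point outward.** Suppose that in every subnet this input is $\sim x_G$ for some $G\ge G_0$, where $G_0\ge1$ is known. Put $\theta=z_1(G_0)$, and let neuron $j$ compute $(z-\theta-t_j/2)_+$.

Up to a constant, this equals $U+t_jV$ with $U=(\theta,z_2,z_3,z_4)$ and $V=E/2$. We have $\operatorname{sd}U\ge0.89\operatorname{sd}E$. Also $U\sim x_{G'}$, where $G'=(z_2(G)-\theta)s(G)\in[G_0,G]$. Lemma 3 produces $x_{G''}$ with
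$$G''=G'+\gamma s(G)/2\in[G_0+t_1/2,\ 2G].$$

We have $z(G)=(-\sqrt3,3^{-1/2},3^{-1/2},3^{-1/2})+O(1/G)$. Hence, after $R=O(t_1^{-2})$ repetitions, every subnet has $G\le2^R$ and $|z_a-3^{-1/2}|\le t_1/3$ for $a=2,3,4$.

**Reflecting it.** Let $\lambda_j=t_1/t_j\in[t_1,1]$, and let neuron $j$ compute $(z-3^{-1/2}+\lambda_j)_+$. Only the first point is clipped. Up to a constant, the result is $\lambda_j(U+t_jV)$ with
$$U=-E,\qquad V=t_1^{-1}\big(0,\ z_2-3^{-1/2},\ z_3-3^{-1/2},\ z_4-3^{-1/2}\big).$$
Here $\operatorname{sd}V\le1/3<\operatorname{sd}U$.

Apply Lemma 3 and negate, which gives $E+\gamma V$. Its last three entries have magnitude at most $0.014$ and increase in equal steps of at least $1/s(G)$. It is therefore $\sim(H,0,1,2)$ with $2\le H\le2s(G)$.

**Bringing it back.** A layer of identical neurons $(1-z)_+$, followed by negation, replaces $H$ by
$$\min\Big(H,\ \tfrac14\big(H+3+\sqrt{3(H-1)^2+8}\big)\Big)\in[2,\ 0.7H+1.1].$$
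It leaves the other three points unchanged. After $O(R)$ such layers, $H\in[2,4]$ in every subnet.

The mean of $(H,0,1,2)$ now lies strictly between 1 and 2. A final layer of neurons $z_+$ is thus positive exactly on the positive examples. There are finitely many subnets, so a small negative output bias completes the network. Its depth is $O(t_1^{-2})=O(\Lambda^{2N})=2^{O(n^2\log^2n)}$. ∎
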